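# Gaussian Fluctuations and Calibrated Uncertainty in Contaminated Bayesian Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit laws of the test error and the posterior predictive variance of random feature (RF) regression, for general targets and Huber-contaminated responses with bounded moments. This answers a conjecture of Baek, Berchuck and Mukherjee. The limits are Gaussian. The conjectured rate $d$ is correct for the predictive variance at fixed temperature, but it must be replaced by $\sqrt d$ for the test error and the empirical Bayes variance. The covariances are explicit, and show that Gaussian equivalence fails at second order. These results follow from a general central limit theorem for spectral statistics of kernel matrices, which assumes no independence among the coordinates of a feature vector. It also covers deep features, and inner-product kernels at polynomial sample sizes. Finally, we give an asymptotically exact confidence interval for the prediction error that uses no knowledge of the contamination.

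## 1 Introduction

Random feature regression (Rahimi and Recht, 2007) is one of the few nonlinear models whose high-dimensional behavior can be computed exactly. When the sample size $n$, dimension $d$ and width $N$ are proportional, its test error converges to a deterministic double-descent curve (Mei and Montanari, 2022). This limit is unchanged if the activation is replaced by an affine function plus independent Gaussian noise, a principle known as Gaussian equivalence.

Read as a Bayesian procedure, the model also reports its own uncertainty. Baek, Berchuck and Mukherjee (2023) computed the limit of the posterior predictive variance, and found that it can be far from the test error. Caprio, Papagiannouli, Chau and Mukherjee (2026) contaminated the prior and likelihood, and bounded the resulting lower and upper predictive variances in terms of the classical one.

A coverage statement needs the distribution of these quantities as well as their size. Baek et al. (2023, Section 3.3) conjectured that both are asymptotically Gaussian after centering and multiplying by $d$. They also noted that the central limit theorems of random matrix theory seem not to reach nonlinear features. We therefore ask:

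*How do the test error and the predictive variance fluctuate, and can uncertainty be calibrated when the prior and likelihood are wrong?*

**Our approach: expanding in the data points.** The entries of an RF matrix are dependent, but they are functions of independent points, namely the inputs and the weights. We compute the Hoeffding decomposition of the log-determinant in these points. Its $m$-th level is asymptotically a sum over cycles of length $m$, whose edges carry a deterministic *renormalized kernel*. Quadratic forms in the resolvent have a similar expansion in paths.

Cycle expansions are familiar for independent entries (Aizenman, Lebowitz and Ruelle, 1987; Janson, 1994; Banerjee and Ma, 2017). We also use the counting argument for quasirandom graphs (Chung, Graham and Wilson, 1989), and Mei and Montanari's device of differentiating a block matrix.

**Main results: a central limit theorem without independent coordinates.** Limiting spectra are known for dependent vectors (Bai and Zhou, 2008), kernel matrices (Cheng and Singer, 2013; Lu and Yau, 2022) and RF matrices (Pennington and Worah, 2017; Louart, Liao and Couillet, 2018; Benigni and Péché, 2021). The fluctuation theory is more restricted. It treats linear images of independent coordinates (Bai and Silverstein, 2004; Najim and Yao, 2016), and special structures such as unconditional, tensor-product or elliptical laws (Guédon et al., 2013; Lytova, 2018; Hu et al., 2019). Our theorem needs only moment bounds and a law of large numbers for quadratic forms.

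**Uncertainty quantification.** For linear regression, central limit theorems are available for the ridgeless risk (Li, Xie and Wang, 2021), subsampled ridge estimators (Lam, Dörnemann and Dette, 2026) and $K$-fold cross-validation (arXiv:2612.41595). We obtain limit laws and exact intervals for nonlinear features under misspecification.

**Contributions.**

- We prove a central limit theorem, with explicit covariance, for general kernel matrices (Theorem 2).
- We identify the rates and limit laws in the conjecture of Baek et al. (Theorem 3).
- We construct an interval for the prediction error that is valid throughout the contamination class (Theorem 4).

**Organization.** Section 2 fixes the model and Section 3 states the general theorem. Sections 4 and 5 apply it to RF regression, and Section 6 concludes. All proofs are in the appendix.

## 2 Random Feature (RF) Model

The inputs $x_1,\dots,x_n$ and weights $\theta_1,\dots,\theta_N$ are independent and uniform on $\mathbb S^{d-1}(\sqrt d)$, with $N/d\to\psi_1$ and $n/d\to\psi_2$ in $(0,\infty)$. The activation $\sigma$ is locally Lipschitz, with $|\sigma(s)|+|\sigma'(s)|\le Ce^{C|s|}$. For $\xi\sim\mathcal N(0,1)$, put
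$$\mu_0=\mathbb E\sigma(\xi),\quad \mu_1=\mathbb E\,\xi\sigma(\xi),\quad \sigma_*(s)=\sigma(s)-\mu_0-\mu_1s,\quad \mu_*^2=\mathbb E\sigma_*(\xi)^2 .$$
Like Baek et al., we take $\mu_0,\mu_1,\mu_*$ nonzero. This includes ReLU.

The pairs $(x_i,y_i)$ are i.i.d., independent of the weights, and follow a contaminated likelihood,
$$y\mid x\sim(1-\eta)\,\mathcal N(f_0(x),\tau^2)+\eta S_x,\qquad \mathbb E|y|^p\le C_p\ \text{ for all }p. \tag{1}$$
Here $\eta\in[0,1)$ and $\tau>0$ are fixed. The target $f_0$ and the contaminating laws $S_x$ are otherwise arbitrary, and may depend on $d$. In particular, $f_0$ need not be drawn from the prior. We write $f(x)=\mathbb E[y\mid x]$.

Let $\boldsymbol\sigma(x)=(\sigma(\langle x,\theta_j\rangle/\sqrt d))_{j\le N}$, and let $Z$ have rows $\boldsymbol\sigma(x_i)/\sqrt d$. Fix a ridge penalty $\omega^2>0$, which is $\psi_1\psi_2\lambda$ in the notation of Baek et al. The posterior mean under the baseline Gaussian model is
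$$\hat f(x)=\boldsymbol\sigma(x)^\top\hat\Sigma Z^\top\mathbf y/\sqrt d,\qquad \hat\Sigma=(Z^\top Z+\omega^2)^{-1}.$$
With $U=\mathbb E_x\boldsymbol\sigma(x)\boldsymbol\sigma(x)^\top$ and $M=(ZZ^\top+\omega^2)^{-1}$, we study
$$R=\mathbb E_x(f(x)-\hat f(x))^2,\qquad V=1+\frac{\operatorname{tr}(U\hat\Sigma)}d,\qquad S^2=\frac{\omega^2\,\mathbf y^\top M\mathbf y}{n}\,V .$$
Thus $R$ is the test error. The average predictive variance at a fixed temperature $\phi^{-1}$ is $\phi^{-1}V$, and $S^2$ is its empirical Bayes version. The conjecture says that $d(R-\mathbb ER)$ and $d(S^2-\mathbb ES^2)$ have Gaussian limits.

## 3 Characterizing the Fluctuations of Kernel Matrices

Let $D\to\infty$ be a size parameter, on which everything may depend. Consider independent points $u_i$, each labelled with one of a fixed number of types. There are $\psi_\alpha D$ points of type $\alpha$, with law $\nu_\alpha$, and $\psi_\alpha$ is bounded away from $0$ and $\infty$. Put $\nu=\sum_\alpha\psi_\alpha\nu_\alpha$. We write $\langle\cdot,\cdot\rangle$ for the bilinear pairing on $L^2(\nu)$, and $\Pi$ for averaging within each type.

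A *model* consists of a real symmetric kernel $k$ and real functions $h,b$. It defines
$$H_{ij}=k(u_i,u_j)/\sqrt D\quad(i\ne j),\qquad H_{ii}=h(u_i),\qquad \mathbf b_i=b(u_i).$$
For $z\notin\mathbb R$, let
$$L=\operatorname{tr}\log(H-z),\qquad Q=D^{-1/2}\,\mathbf b^\top(H-z)^{-1}\mathbf b .$$
Write $k_u=k(\cdot,u)$. We consider finitely many models on the same points, and assume the following.

**(A1)** For every $p<\infty$, the quantities $\|h\|_p$, $\|b\|_p$ and $\mathbb E\Lambda_p^p$ are bounded, where
$$\Lambda_p=\sup_{|c|\le1}\Big\|\sum_jc_jk_{u_j}\Big\|_{L^p(\nu)} .$$

**(A2)** We have $\|(I-\Pi)h\|_2\to0$. For any two of the kernels, possibly equal,
$$\sup_{\|A\|\le1}\big\|(I-\Pi)[u\mapsto\langle k_u,Ak'_u\rangle]\big\|_2\to0,$$
where $A$ ranges over operators on $L^2(\nu)$.

Assumption (A2) is the kernel form of the Bai–Zhou condition for the Marchenko–Pastur law. It carries no rate.

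Define the operator $\mathsf KF(u)=\sqrt D\,\langle k_u,F\rangle$, which is bounded by Lemma 5. Let $\zeta=|\operatorname{Im}z|$. For large $\zeta$, the contraction principle gives a unique function $g$, constant on types and with $|g|\le2/\zeta$, such that
$$1/g=\Pi\big[h(u)-z-\langle k_u,g(I+\mathsf Kg)^{-1}k_u\rangle\big]. \tag{2}$$
The renormalized kernel and response are
$$\tilde k_u=(I+\mathsf Kg)^{-1}k_u,\qquad \tilde b=(I+\mathsf Kg)^{-1}b .$$

Primes denote a second model and spectral parameter. A subscript $\alpha$ or $\alpha\beta$ on an expectation means that the arguments have law $\nu_\alpha$ or $\nu_\alpha\otimes\nu_\beta$. Covariances are bilinear. Set
$$w_\alpha=\psi_\alpha g_\alpha g'_\alpha,\quad W=\operatorname{diag}(w_\alpha),\quad \mathcal E_{\alpha\beta}=\mathbb E_{\alpha\beta}[\tilde k\tilde k'],\quad e_\alpha=\mathbb E_\alpha[\tilde b\tilde b'],\quad T=\mathcal EW,$$
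and define
$$C_L=\frac12\sum_{\alpha,\beta}w_\alpha w_\beta\operatorname{Cov}_{\alpha\beta}(\tilde k^2,\tilde k'^2)+2\sum_{m\ge3}\frac{\operatorname{tr}T^m}{m}, \tag{3}$$
$$C_Q=\sum_\alpha w_\alpha\operatorname{Cov}_\alpha(\tilde b^2,\tilde b'^2)+2\,e^\top WT(I-T)^{-1}e . \tag{4}$$

**Definition 1 (Asymptotic Gaussianity).** A family of centered variables, each bounded in $L^2$, is *asymptotically Gaussian* if the real part $F$ of every finite linear combination is at Wasserstein-2 distance $o(1)$ from $\mathcal N(0,\mathbb EF^2)$.

Let $L^{(1)}=\sum_i(\mathbb E[L\mid u_i]-\mathbb EL)$. This is a sum of independent terms, and it vanishes for rotation-invariant models on the sphere. Put $L^\circ=L-\mathbb EL-L^{(1)}$ and $Q^\circ=Q-\mathbb EQ$.

**Theorem 2 (Fluctuations of Kernel Matrices).** *Under (A1) and (A2), the following variables together form an asymptotically Gaussian family:*

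- *$L^\circ$ and $Q^\circ$, for every model and every $z\notin\mathbb R$;*
- *$(\operatorname{tr}F(H))^\circ$, defined like $L^\circ$, for every $F\in C_c^\infty(\mathbb R)$;*
- *$D^{-1/2}\sum_i(a(u_i)-\mathbb Ea(u_i))$, for every $a$ bounded in all $L^p(\nu)$.*

*There is a constant $\zeta_0$ such that, for $\zeta,\zeta'\ge\zeta_0$,*
$$\mathbb E[L^\circ L'^\circ]=C_L+o(1),\qquad \mathbb E[Q^\circ Q'^\circ]=C_Q+o(1).$$
*The left sides are analytic and locally bounded on $(\mathbb C\setminus\mathbb R)^2$. Hence, if they converge for large $\zeta,\zeta'$, they converge everywhere to the analytic continuation.*

Only cycles of length at most two see more than second moments. We record two consequences.

**Corollary 2.1 (Dependent and Deep Features).** *Let $\varphi_1,\dots,\varphi_n$ be i.i.d. centered vectors in $\mathbb R^N$, with $N\le Cn$ and covariance $\Sigma\succeq I/C$. Suppose their law satisfies a Poincaré inequality with constant $C$. Let $H=(\varphi_i^\top\varphi_j/n)_{i,j}$. Then $L-\mathbb EL$ and $\operatorname{tr}F(H)-\mathbb E\operatorname{tr}F(H)$ are asymptotically Gaussian. For large $\zeta,\zeta'$,*
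$$\begin{aligned}\operatorname{Cov}(L,L')={}&\frac1n\operatorname{Cov}(\varphi_1^\top B\varphi_1,\varphi_1^\top B'\varphi_1)\\&+\frac1{2n^2}\operatorname{Cov}\big((\varphi_1^\top B\varphi_2)^2,(\varphi_1^\top B'\varphi_2)^2\big)+2\sum_{m\ge3}\frac{T^m}m+o(1),\end{aligned}$$
*where $1/g=-z+n^{-1}\operatorname{tr}\Sigma(I+g\Sigma)^{-1}$, $B=g(I+g\Sigma)^{-1}$ and $T=n^{-1}\operatorname{tr}(B\Sigma B'\Sigma)$.*

The Poincaré inequality holds for every $O(1)$-Lipschitz image of a Gaussian or spherical input, whatever the depth and weights of the network.

Let $B_m\sim d^m/m!$ be the dimension of the spherical harmonics of degree $m$, and let $q_m$ be the corresponding orthonormal Gegenbauer polynomial of $\langle u,v\rangle/\sqrt d$.

**Corollary 2.2 (Polynomial Sample Sizes).** *Fix $m_0\ge\ell\ge1$. Take $n$ uniform points on $\mathbb S^{d-1}(\sqrt d)$, with $D=B_\ell$ and $n/D\to\psi\in(0,\infty)$. Let $h=0$ and $k=\sum_{m=\ell}^{m_0}c_mq_m$. Then $L-\mathbb EL$ and $\operatorname{tr}F(H)-\mathbb E\operatorname{tr}F(H)$ have Gaussian limits. The covariance of $L$ is (3), with*
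$$\tilde k=\frac{c_\ell\,\mathrm h_\ell(\xi)}{1+\psi gc_\ell}+\sum_{m>\ell}c_m\mathrm h_m(\xi),\qquad \frac1g=-z-\psi g\Big(\frac{c_\ell^2}{1+\psi gc_\ell}+\sum_{m>\ell}c_m^2\Big),$$
*where $\mathrm h_m$ are the orthonormal Hermite polynomials.*

## 4 Fluctuations of the Test Error and the Predictive Variance

We return to Section 2. Let $\beta=\mathbb E[xy]$, and suppose that
$$\big(\langle\beta,x\rangle,\ y-\mathbb Ey-\langle\beta,x\rangle\big)\Rightarrow(Y_1,Y_\perp).$$
This always holds along subsequences. For $t\in[-1,1]$, let $m_1,m_2$ be the analytic functions of $z$ in the upper half-plane, with $m_\alpha\sim-\psi_\alpha/z$ at $i\infty$, that solve
$$\frac{\psi_1}{m_1}=-z-(m_2-t)\Upsilon,\qquad \frac{\psi_2}{m_2}=-z-m_1\Upsilon, \tag{5}$$
where $\chi=m_1(m_2-t)$ and $\Upsilon=\mu_*^2+\mu_1^2/(1-\mu_1^2\chi)$. At $t=0$, these are the equations of Mei and Montanari. Put
$$P=\frac1{1-\mu_1^2\chi}\begin{pmatrix}\mu_1^2(t-m_2)&\mu_1\\ \mu_1&-\mu_1^2m_1\end{pmatrix},$$
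and
$$g_\alpha=\frac{m_\alpha}{\psi_\alpha},\qquad \tilde k_{\alpha\beta}=P_{\alpha\beta}\,\xi+\mathbf 1_{\alpha\ne\beta}\,\sigma_*(\xi),\qquad \tilde b_\alpha=\frac{P_{\alpha1}}{\mu_1}Y_1+\mathbf 1_{\alpha=2}\,Y_\perp . \tag{6}$$
Insert (6), at $(t,z)$ and $(t',z)$, into (3) and (4), and continue analytically to $z=i\omega$. Call the results $C_L(t,t')$ and $C_Q(t,t')$.

**Theorem 3 (Limit Laws in the RF Model).** *With all functions evaluated at $t=t'=0$ and $z=i\omega$,*
$$d\,(V-\mathbb EV)\Rightarrow\mathcal N\big(0,-\omega^{-2}\partial_t\partial_{t'}C_L\big),$$
$$\sqrt d\begin{pmatrix}R-\mathbb ER\\ S^2-\mathbb ES^2\end{pmatrix}\Rightarrow\mathcal N\left(0,\begin{pmatrix}\partial_t\partial_{t'}C_Q&-\partial_tC_Q/m_2\\ -\partial_tC_Q/m_2&C_Q/m_2^2\end{pmatrix}\right).$$
*All three variances are positive. In particular, $d(R-\mathbb ER)$ and $d(S^2-\mathbb ES^2)$ are not tight, even for a linear target with Gaussian noise.*

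**Remark 1 (On Gaussian Equivalence).** The function $C_Q$ depends on $\sigma$ only through $\mu_1$ and $\mu_*$. The limiting variance of $dV$, however, contains $\mathbb E\sigma_*(\xi)^4$ with coefficient $|\partial_t(m_1m_2)|^2/(\psi_1\psi_2\omega^2)$. By (5), $\partial_t(m_1m_2)\sim\psi_1\psi_2(\mu_1^2+\mu_*^2)z^{-3}$ as $z\to i\infty$. The coefficient is therefore nonzero outside a discrete set of penalties. Two activations can thus have identical double-descent curves and different fluctuations of the predictive variance.

**Remark 2 (On the Ordering of the Variances).** Baek et al. also conjectured that $S^2$ fluctuates less than $R$ when $\psi_1\le\psi_2$. This fails for large penalties. As $\omega\to\infty$, the limiting variance of $\sqrt dR$ tends to zero, while that of $\sqrt dS^2$ tends to $\operatorname{Var}((Y_1+Y_\perp)^2)/\psi_2>0$.

## 5 Calibrating Uncertainty Under Contamination

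The variances in Theorem 3 involve fourth moments of the unknown contamination. Exact inference is nevertheless possible from the data alone.

Let $\mathcal R=\mathbb E_{\tilde x,\tilde y}(\tilde y-\hat f(\tilde x))^2$ be the prediction error of the trained model on a new pair from (1). The leave-one-out residuals are $r_i=(M\mathbf y)_i/M_{ii}$. Define
$$\widehat{\mathcal R}=\frac1n\sum_ir_i^2,\qquad \hat v=\frac1n\sum_i(r_i^2-\widehat{\mathcal R})^2+\frac4n\sum_{i\ne j}\frac{M_{ij}^2}{M_{ii}M_{jj}}\,r_i^2r_j^2 .$$

**Theorem 4 (An Exact Interval).** *Uniformly over all laws satisfying (1) with given $\eta$, $\tau$ and $(C_p)$,*
$$\sqrt{n/\hat v}\,\big(\widehat{\mathcal R}-\mathcal R\big)\Rightarrow\mathcal N(0,1).$$
*Hence $\widehat{\mathcal R}\pm\Phi^{-1}(1-\alpha/2)\sqrt{\hat v/n}$ covers $\mathcal R$ with probability tending to $1-\alpha$.*

The first term of $\hat v$ is the usual cross-validation variance. The second accounts for the dependence between residuals.

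## 6 Conclusion

The fluctuations of RF regression are governed by a renormalized activation, in which the linear part is rescaled and the nonlinear part is kept. This gives the limit laws sought by Baek et al., and the same expansion gives an interval that adapts to unknown contamination.

Three restrictions remain. We assume all moments of the response, where Baek et al. assume four. We center Theorems 2 and 3 at expectations, and do not compute the second-order bias. We also keep the penalty fixed, so the ridgeless interpolation peak is not covered.

## References

- Aizenman, Lebowitz, Ruelle (1987). Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.* 112.
- Baek, Berchuck, Mukherjee (2023). Asymptotics of Bayesian uncertainty estimation in random features regression. arXiv:2306.03783.
- Bai, Silverstein (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32.
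- Bai, Zhou (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.
- Banerjee, Ma (2017). Optimal hypothesis testing for stochastic block models with growing degrees. Preprint.
- Beckner (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere. *PNAS* 89.
- Benigni, Péché (2021). Eigenvalue distribution of some nonlinear models of random matrices. *Electron. J. Probab.* 26.
- Caprio, Papagiannouli, Chau, Mukherjee (2026). Robust predictive uncertainty and double descent in contaminated Bayesian random features. arXiv:2602.19126.
- Cheng, Singer (2013). The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* 2.
- Chung, Graham, Wilson (1989). Quasi-random graphs. *Combinatorica* 9.
- Guédon, Litvak, Pajor, Tomczak-Jaegermann (2017). On the interval of fluctuation of the singular values of random matrices. *J. Eur. Math. Soc.* 19.
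- Guédon, Lytova, Pajor, Pastur (2013). The central limit theorem for linear eigenvalue statistics of the sum of independent matrices of rank one. Preprint.
- Hu, Li, Liu, Zhou (2019). High-dimensional covariance matrices in elliptical distributions with application to spherical test. *Ann. Statist.* 47.
- Janson (1994). Orthogonal decompositions and functional limit theorems for random graph statistics. *Mem. Amer. Math. Soc.* 111.
- Lam, Dörnemann, Dette (2026). Central limit theorems for high-dimensional ridge regression under uniform subsampling. arXiv:2610.38763.
- Li, Xie, Wang (2021). Asymptotic normality and confidence intervals for prediction risk of the min-norm least squares estimator. *ICML*.
- Louart, Liao, Couillet (2018). A random matrix approach to neural networks. *Ann. Appl. Probab.* 28.
- Lu, Yau (2022). An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. Preprint.
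- Lytova (2018). Central limit theorem for linear eigenvalue statistics for a tensor product version of sample covariance matrices. *J. Theoret. Probab.* 31.
- Mei, Montanari (2022). The generalization error of random features regression. *Comm. Pure Appl. Math.* 75.
- Najim, Yao (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. *Ann. Appl. Probab.* 26.
- Pennington, Worah (2017). Nonlinear random matrix theory for deep learning. *NeurIPS*.
- Rahimi, Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
- *The variance of cross-validation in the proportional regime: exact laws and critical learners.* arXiv:2612.41595.

## A Proofs of Our Results

A random variable is $O(a)$ if its $L^p$ norm is at most $C_pa$ for every $p$. It is $o(1)$ if it tends to zero in every $L^p$. By interpolation, an $O(1)$ variable that tends to zero in $L^1$ is $o(1)$. Constants are locally uniform in $z$. We write matrix inequalities for $\operatorname{Im}z>0$; the other case follows by conjugation.

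### A.1 Cavity variables

An *environment* $E$ is a subset of a configuration distributed as $(u_i)$. It is *nearly full* if it omits boundedly many points. *Fresh* points have laws $\nu_\alpha$, and are independent of each other and of $E$. To treat $b$ together with $k$, we add a symbol $*$ with $k(u,*)=b(u)$. It is never integrated over.

Let $G_E=(H_E-z)^{-1}$ and $\kappa(u)=D^{-1/2}(k(w,u))_{w\in E}$. Define
$$\frac1{g_E(u)}=h(u)-z-\kappa(u)^\top G_E\kappa(u),\qquad s_E(u,v)=k(u,v)-\sqrt D\,\kappa(u)^\top G_E\kappa(v),$$
and $r_E(u)=s_E(u,*)$.

If a set $I$ of fresh points is added, the Schur complement of $H_E-z$ is $\mathsf S=\mathsf g^{-1}+D^{-1/2}\mathsf s$. Here $\mathsf g=\operatorname{diag}(g_E(u_i))$, and $\mathsf s=(s_E(u_i,u_j))$ has zero diagonal. Since $\kappa$ is real, $\operatorname{Im}\mathsf S\preceq-\zeta$. Block elimination gives
$$L_{E\cup I}=L_E+\operatorname{tr}\log\mathsf S,\qquad Q_{E\cup I}=Q_E+D^{-1/2}r^\top\mathsf S^{-1}r, \tag{7}$$
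with $r=(r_E(u_i))_{i\in I}$. For one added point $w$, and $v$ fresh or equal to $*$, it gives
$$\begin{aligned}s_{E+w}(u,v)&=s_E(u,v)-D^{-1/2}s_E(u,w)g_E(w)s_E(w,v),\\ 1/g_{E+w}(u)&=1/g_E(u)-D^{-1}s_E(u,w)^2g_E(w).\end{aligned} \tag{8}$$
Finally, for $w\in E$,
$$(G_E\kappa(v))_w=D^{-1/2}g_{E-w}(w)\,s_{E-w}(w,v). \tag{9}$$

**Lemma 5 (Bounding the Cavity Variables).** *We have $|g_E|\le1/\zeta$, $1/g_E=O(1)$ and $s_E,r_E=O(1+1/\zeta)$. The operator $\mathsf K:L^2\to L^p$ is bounded. The integral operator with kernel $s_E$ has $L^2\to L^p$ norm $O(D^{-1/2})$.*

*Proof.* The first bound follows from $\operatorname{Im}\mathsf S\preceq-\zeta$. Coordinate vectors $c$ in (A1) give $k=O(1)$. Hence $|\kappa(v)|=O(1)$, also for $v=*$, and $1/g_E=O(1)$.

Given $E$ and $v$, we have $k-s_E=\sum_wc_wk_w(u)$ with $c=G_E\kappa(v)$. Its $L^p$ norm in $u$ is at most $C\Lambda_p|\kappa(v)|/\zeta$.

Next, $\mathsf KF=\mathbb E\sum_jc_jk_{u_j}$ with $c_j=F(u_j)/\sqrt D$. So $\|\mathsf KF\|_p\le C\,\mathbb E[\Lambda_p|c|]\le C\|F\|_2$. Finally, the operator with kernel $s_E$ is $D^{-1/2}(\mathsf K-\mathcal HG_E\mathcal H^\top)$, where $\mathcal Hc=\sum_wc_wk_w$. ∎

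**Lemma 6 (First-Order Limits).** *Let $E$ be nearly full. For every $z$, we have $g_E(u)=\bar g(u)+o(1)$ for a deterministic function $\bar g$. For $\zeta\ge\zeta_0$,*
$$g_E=g+o(1),\qquad \mathbb E_Es_E=\tilde k+o(1),\qquad \mathbb E_Er_E=\tilde b+o(1).$$

*Proof.* By (8), deleting a point changes each cavity variable by $O(D^{-1/2})$. By (8) and the Efron–Stein inequality, $1/g_E(u)$ is within $CD^{-1/2}$ of its $E$-average in $L^2$. This proves the first claim, with $\bar g=1/\mathbb E_E[1/g_E]$, which satisfies $|\bar g|\le1/\zeta$.

Write $\bar s_v=\mathbb E_Es_E(\cdot,v)$. Insert (9) into the definitions and average over $E$. As $\mathsf K$ is bounded, we obtain
$$\bar s_v=k_v-\mathsf K(\bar g\bar s_v)+o(1),\qquad 1/\bar g(u)=h(u)-z-\langle k_u,\bar g\bar s_u\rangle+o(1).$$
For $|\gamma|\le2/\zeta$, put $k^\gamma_v=(I+\mathsf K\gamma)^{-1}k_v$. For large $\zeta$, this kernel is symmetric and satisfies $\|k^\gamma_v\|_2\le2\|k_v\|_2$. It is $O(1)$ by Lemma 5, because $k_v^\gamma=k_v-\mathsf K\gamma k_v^\gamma$. The first equation gives $\bar s=k^{\bar g}+o(1)$.

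By (A2), equation (2) holds without $\Pi$, up to $o(1)$. Subtracting it from the second equation and using the resolvent identity,
$$\frac1{g(u)}-\frac1{\bar g(u)}=\int k^{\bar g}(u,w)\,(\bar g-g)(w)\,k^g(w,u)\,\nu(dw)+o(1).$$
The integral has $L^1$ norm at most $4\int|\bar g-g|(w)\|k_w\|_2^2\,\nu(dw)$. By (A2), this is at most $C\|\bar g-g\|_1+o(1)$. Therefore $\|\bar g-g\|_1\le C\zeta^{-2}\|\bar g-g\|_1+o(1)$, and $\bar g=g+o(1)$ for large $\zeta$.

The remaining claims follow from $k_v^{\bar g}-k_v^g=-(I+\mathsf K\bar g)^{-1}\mathsf K(\bar g-g)k_v^g$, which also holds for $v=*$. ∎

An *edge* is a pair of distinct symbols among the fresh points and $*$. Consider a pool of at most $CD$ independent points. A *word* on an edge $\{u,v\}$ is a product of boundedly many factors $s_E(u,v)$, whose environments are drawn from the pool and may differ.

**Lemma 7 (Distinct Edges Decorrelate).** *For every $z\notin\mathbb R$, and words $F_1,\dots,F_m$ on distinct edges,*
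$$\mathbb E_{\rm pool}\prod_jF_j=\prod_j\mathbb E_{\rm pool}F_j+o(1).$$

*Proof.* By induction, it suffices to show that $F=F_1$ and $F'=F_2\cdots F_m$ have covariance $o(1)$ over the pool. Order the pool. The martingale decomposition gives
$$\operatorname{Cov}_{\rm pool}(F,F')=\sum_w\mathbb E_{\rm pool}\operatorname{Cov}_w(F,F'^{[w]}).$$
Here $F'^{[w]}$ has the points after $w$ resampled, and $\operatorname{Cov}_w$ integrates over $w$ only.

Expand both arguments with (8). Each is the sum of a term free of $w$, an error $O(D^{-1})$, and boundedly many terms
$$D^{-1/2}A\cdot s(u,w)g(w)s(w,v).$$
In these terms $\{u,v\}$ is one of its edges, the environments exclude $w$, and $A=O(1)$ is free of $w$. Up to $O(D^{-3/2})$, the covariance in $w$ is therefore a sum of terms
$$D^{-1}AA'\operatorname{Cov}_w\big(s(u,w)g(w)s(w,v),\ s'(u',w)g'(w)s'(w,v')\big),$$
with $\{u,v\}\ne\{u',v'\}$.

The two edges differ in at least two symbols. So some fresh point, say $u$, occurs exactly once among $u,v,u',v'$. The last covariance is then $\int s(u,w)\Psi(w)\,\nu(dw)$, where $\Psi=O(1)$ does not involve $u$. It is $O(D^{-1/2})$ by Lemma 5. Summing over $w$ proves the claim. ∎

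**Lemma 8 (Repeated Edges).** *Let $\zeta,\zeta'\ge\zeta_0$.*

1. *The kernels $\tilde k$ and $\tilde k\tilde k'-\mathcal E$ have $L^2$ operator norms tending to zero.*
2. *For nearly full $E$, both $\mathbb E_Es_E(u,v)^2-\tilde k(u,v)^2$ and $\mathbb E_Er_E(u)^2-\tilde b(u)^2$ are within $o(1)$ of functions that depend on $u$ only through its type.*

*Proof.* The norm of $\tilde k$ is at most $2\|\mathsf K\|/\sqrt D$. Let $\Gamma$ be the operator with kernel $\tilde k\tilde k'$. If $|F|\le1$, then $\Gamma F(u)=\langle k_u,Ak'_u\rangle$ with $\|A\|\le4$. So (A2) gives $\|(I-\Pi)\Gamma\|_{\infty\to2}\to0$.

If $\|F\|_2\le1$, then $\|F\mathbf 1_{|F|>a}\|_{4/3}\le a^{-1/2}$. Since the kernel is bounded in $L^4$, truncating at a large level $a$ gives $\|(I-\Pi)\Gamma\|_{2\to2}\to0$. By symmetry, $\|\Gamma-\Pi\Gamma\Pi\|\to0$. This proves (1).

For (2), let $E^j$ share its first $j$ points with $E$ and be independent otherwise. Put $\Gamma_j(u,v)=\mathbb E[s_E(u,v)s_{E^j}(u,v)\mid u,v]$, allowing $v=*$. Then $\Gamma_0=\bar s^2$, and the last $\Gamma_j$ is $\mathbb E_Es_E^2$.

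Let $w$ be the $j$-th point, of type $\alpha$. By (8), $D(\Gamma_j-\Gamma_{j-1})$ is the expected covariance in $w$ of two products $s(u,w)g(w)s(w,v)$, computed in $E-w$ and $E^j-w$. Their means in $w$ are $o(1)$ by Lemma 5. Apply Lemma 6 to the factors $g$, and Lemma 7 to the edges $\{u,w\}$ and $\{w,v\}$. Uniformly in $j$, this gives
$$D(\Gamma_j-\Gamma_{j-1})(u,v)=g_\alpha^2\int\Gamma_{j-1}(u,w)\Gamma_{j-1}(w,v)\,\nu_\alpha(dw)+o(1).$$
Let $\delta_j$ be the operator norm of $(I-\Pi)\Gamma_j$. The kernels $\Gamma_j$ are bounded in $L^2$, so
$$\|(I-\Pi)(\Gamma_j-\Gamma_{j-1})\|_{L^2}\le D^{-1}(C\delta_{j-1}+o(1)),$$
both for fresh $v$ and for $v=*$. The $L^2$ norm of a kernel dominates its operator norm, and $\delta_0\to0$ by (1). Gronwall's inequality gives $\max_j\delta_j\to0$. Summing the display over $j$ proves (2). ∎

### A.2 Proof of Theorem 2

Let $\mathbb E_i$ average over $u_i$, and put $\Delta_I=\prod_{i\in I}(1-\mathbb E_i)$. The Hoeffding components of $F$ are $F_I=\Delta_I\prod_{j\notin I}\mathbb E_jF$. They are orthogonal, and
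$$\sum_I\binom{|I|}m\|F_I\|_2^2=\sum_{|I|=m}\|\Delta_IF\|_2^2 . \tag{10}$$

**Step 1: truncation.** Fix $I$ of size $m$, and let $E$ consist of all other points. Every convex combination of $\mathsf S$ and its diagonal has imaginary part at most $-\zeta$, so its inverse has norm at most $1/\zeta$. Taylor's formula along this segment and Lemma 5 give
$$\operatorname{tr}\log\mathsf S=\operatorname{tr}\log\mathsf g^{-1}+\sum_{l=2}^m\frac{(-1)^{l-1}}{lD^{l/2}}\operatorname{tr}(\mathsf{gs})^l+O(D^{-(m+1)/2}),$$
$$D^{-1/2}r^\top\mathsf S^{-1}r=\sum_{l=1}^m\frac{(-1)^{l-1}}{D^{l/2}}\,r^\top(\mathsf{gs})^{l-1}\mathsf gr+O(D^{-(m+1)/2}).$$
The $l$-th terms are sums over walks with $l$ vertices in $I$. The operator $\Delta_I$ annihilates every walk that misses a point of $I$. So only the walks with $l=m$ and distinct vertices remain.

By (7), $\Delta_IL=O(D^{-m/2})$ for $m\ge2$, and $\Delta_IQ=O(D^{-m/2})$ for $m\ge1$. Use (10) with $m=2$ for $L$, and with $m=1$ for $Q$. It shows that $L^\circ$ and $Q^\circ$ are bounded in $L^2$ by a polynomial in $1/\zeta$. It also shows that the levels above $m$ have total squared norm at most $C/m$.

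**Step 2: identifying the levels.** Let $\zeta\ge\zeta_0$, and average the remaining walks over $E$. A cycle with $m\ge3$ has distinct edges. So does a path with $m\ge2$, counting its two edges to $*$. Lemmas 6 and 7 replace their cavity variables by $g$, $\tilde k$ and $\tilde b$.

The other two cases are $s_E^2$ and $r_E^2$. There Lemma 8(2) gives the same replacement, since $\Delta_I$ annihilates the additional term. Writing $\tilde k_{ij}=\tilde k(u_i,u_j)$, and summing over the orderings $(i_1,\dots,i_m)$ of $I$, we get
$$D^{m/2}L_I=\frac{(-1)^{m-1}}m\Big(\prod_{i\in I}g_i\Big)\sum\Delta_I\big[\tilde k_{i_1i_2}\cdots\tilde k_{i_mi_1}\big]+o(1)\qquad(m\ge2), \tag{11}$$
$$D^{m/2}Q_I=(-1)^{m-1}\Big(\prod_{i\in I}g_i\Big)\sum\Delta_I\big[\tilde b_{i_1}\tilde k_{i_1i_2}\cdots\tilde k_{i_{m-1}i_m}\tilde b_{i_m}\big]+o(1)\qquad(m\ge1). \tag{12}$$
The errors for different $I$ are orthogonal. So their total contribution to each fixed level tends to zero in $L^2$.

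**Step 3: moments.** Consider sums $D^{-m/2}\sum c_{\mathbf i}\Delta_I\mathsf M_{\mathbf i}$ over tuples of $m$ distinct indices, with bounded deterministic coefficients. Each monomial $\mathsf M$ is a cycle as in (11), a path as in (12), or a single $a(u_i)$.

Expand the expectation of a product of such sums, of total order $m$. A term vanishes if some index belongs to only one monomial. Among the other terms, those with an index in three monomials have at most $(m-1)/2$ distinct indices, and are negligible. There remain $O(D^{m/2})$ terms in which each index belongs to exactly two monomials. Errors $o(1)$ in each of these are harmless.

By Lemma 8(1), averaging over one vertex makes a cycle of length at least three, or a path with at least two vertices, $o(1)$. For these monomials we may drop $\Delta_I$. For a cycle of length two, we may replace $\Delta_I\tilde k^2$ by $\tilde k^2-\mathbb E\tilde k^2$, regarded as a single edge. Every edge now carries a kernel whose operator norm tends to zero.

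Suppose an edge $\{i,j\}$ belongs to only one monomial. Given all other points, the remaining factors are a function of $u_i$ times a function of $u_j$. The term is then $o(1)$.

So every edge must be shared. Each vertex lies in exactly two monomials, and the monomials are connected. It follows that they split into pairs with identical graphs, and that different pairs have disjoint vertices. The expectation factorizes over pairs, which is Wick's formula up to $o(1)$. The sums are therefore asymptotically Gaussian. Step 1 extends this to $L^\circ$ and $Q^\circ$.

Within a pair, Lemma 8(1) replaces the doubled edges $\tilde k\tilde k'$ by $\mathcal E$, one at a time. An $m$-cycle has $2m$ orderings, so level $m\ge3$ of $L$ has covariance $\frac2m\operatorname{tr}T^m+o(1)$. A path has two orderings, so level $m\ge2$ of $Q$ has covariance $2e^\top WT^{m-1}e+o(1)$. Level two of $L$ and level one of $Q$ give the first terms of (3) and (4).

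**Step 4: continuation.** Let $F(z)$ be $L^2$-valued, analytic, and locally bounded uniformly in $D$. Any $z_0$ in the upper half-plane is interior to a closed disc in that half-plane whose center has imaginary part above $\zeta_0$. Truncate the Taylor series at the center, and replace derivatives by finite differences. This approximates $F(z_0)$ in $L^2$, uniformly in $D$, by linear combinations of values with $\zeta>\zeta_0$.

Both asymptotic Gaussianity and convergence to zero therefore extend to all $z\notin\mathbb R$. The claim about covariances is Vitali's theorem.

Finally, let $\tilde F$ be a compactly supported almost analytic extension of $F\in C_c^\infty(\mathbb R)$. Then
$$\operatorname{tr}F(H)=\frac1{2\pi}\int\nabla^2\tilde F(z)\operatorname{Re}L(z)\,d^2z .$$
The Laplacian $\nabla^2\tilde F$ vanishes to infinite order on $\mathbb R$. The polynomial bound of Step 1 allows a uniform $L^2$ approximation of $(\operatorname{tr}F(H))^\circ$ by Riemann sums. ∎

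### A.3 Proofs of the corollaries

We use the following case of Guédon et al. (2017, Theorem 2.1). Let $Y_1,\dots,Y_n$ be independent random vectors whose marginals in unit directions are bounded in $L^p$, with $p>4$. Then, for large $n$,
$$\|(Y_1,\dots,Y_n)\|\le C_p\big(\sqrt n+\max_i|Y_i|\big) \tag{13}$$
with probability at least $1-C_pn^{1-p/4}$. The norm never exceeds $\sqrt n\max_i|Y_i|$. So if all marginal moments are bounded, the ratio of the two sides is $O(1)$.

We also use that a Poincaré inequality implies $\|F-\mathbb EF\|_p\le C_p\|\nabla F\|_p$ for $p\ge2$.

*Proof of Corollary 2.1.* Take $D=n$, $k=\varphi^\top\varphi'/\sqrt n$ and $h=|\varphi|^2/n$. The Poincaré inequality bounds all marginal moments, and gives $\max_i|\varphi_i|=O(\sqrt n)$. So (13) yields (A1). It also gives $\operatorname{Var}(\varphi^\top A\varphi)\le C\|A\|_F^2$, which yields (A2). Direct computation gives the stated equation for $g$, and $\tilde k=\varphi^\top(I+g\Sigma)^{-1}\varphi'/\sqrt n$.

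It remains to treat $L^{(1)}$. With $A_E=-z(n^{-1}\sum_{j\in E}\varphi_j\varphi_j^\top-z)^{-1}$, we have
$$1/g_E=-z+\varphi^\top A_E\varphi/n,\qquad s_E=\varphi^\top A_E\varphi'/\sqrt n .$$
The Poincaré inequality gives $\Delta_i(\varphi_i^\top A_E\varphi_i)=O(\sqrt n)$. By (7), $\sqrt nL_{\{i\}}=O(1)$, with constants polynomial in $|z|$ and $1/\zeta$. So $L^{(1)}$ is one of the linear statistics in Theorem 2.

For large $\zeta$, linearizing the logarithm gives
$$\sqrt nL_{\{i\}}=n^{-1/2}g\,\Delta_i\big(\varphi_i^\top(\mathbb EA_E)\varphi_i\big)+o(1).$$
Lemma 6 and $\Sigma\succeq I/C$ give $\|\mathbb EA_E-(I+g\Sigma)^{-1}\|_F=o(\sqrt n)$. We may therefore replace $g\,\mathbb EA_E$ by $B$, which produces the first covariance term. ∎

*Proof of Corollary 2.2.* Let $Y_m(u)$ be the vector of orthonormal spherical harmonics of degree $m$. Then $q_m=\langle Y_m(u),Y_m(v)\rangle/\sqrt{B_m}$ and $|Y_m|^2=B_m$. On polynomials of bounded degree, the $L^p$ and $L^2$ norms are comparable uniformly in $d$ (Beckner, 1992). With (13), this gives (A1).

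The map $Y_m/\sqrt{B_m}$ has unit norm. The squared length of its derivative in a unit tangent direction is $m(m+d-2)/(d(d-1))$. So $\langle k_u,Ak'_u\rangle$ is $Cd^{-1/2}$-Lipschitz in $u$, and the spherical Poincaré inequality gives (A2).

The operator $\mathsf K$ acts on degree $m$ as $(n/D)c_m\sqrt{B_\ell/B_m}$, and $q_m$ converges to $\mathrm h_m$. This gives the formulas. Rotation invariance gives $L^{(1)}=0$. ∎

### A.4 Proof of Theorem 3

Take $D=d$. The weights $\theta_j$ are the points of type 1, and the pairs $(x_i,y_i)$ are the points of type 2. Let $\mu_{0,d}\to\mu_0$ be the spherical mean of the activation. Write $\sigma_c=\sigma-\mu_{0,d}$, regarded as a kernel in $(\theta,x)$, and $U_c(\theta,\theta')=\mathbb E_x[\sigma_c(\theta,x)\sigma_c(\theta',x)]$. Define
$$H(t)=\begin{pmatrix}tU_c&Z^\top\\ Z&0\end{pmatrix},\qquad b(\theta)=t\sqrt d\,\mathbb E_x[f(x)\sigma_c(\theta,x)],\qquad b(x,y)=y .$$
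A superscript $c$ denotes the *centered model*, in which $Z$ is built from $\sigma_c$.

**Step 1: the centered model.** Let $\mathbf U$ be the matrix whose rows are the weights and inputs, so that $\|\mathbf U\|=O(\sqrt d)$. At $t=0$, the $L^p$ Poincaré inequality on the sphere and Minkowski's inequality give $\Lambda_p\le C_p\|\sigma'\|_p\|\mathbf U\|/\sqrt d=O(1)$.

Let $k^0$ and $\mathsf K^0$ be the kernel and operator at $t=0$. Up to the factor $d/n$, the function $\sqrt dU_c(\cdot,\theta')$ is $\mathsf K^0k^0_{\theta'}$, and $b(\theta)$ is $t\mathsf K^0f$. So Lemma 5 gives (A1) uniformly in $|t|\le1$. Also $\|U_c\|\le C\Lambda_2^2=O(1)$.

The Gegenbauer coefficients of $\sigma_c$ converge to its Hermite coefficients. So does the $L^2$ norm, by dominated convergence, and hence the convergence holds in $\ell^2$. Moreover $\sqrt dU_c=\mu_1^2q_1+o(1)$. All kernels can thus be approximated uniformly by polynomials, and (A2) follows as in Corollary 2.2.

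We now compute the limits, with $b$ replaced by $b-\Pi b$. The functions that are linear in $\theta$ and in $x$ form an invariant subspace for $\mathsf K$ and $g$. On its orthogonal complement, $\|\mathsf K\|\le Cd^{-1/2}$. On the subspace itself, $\mathsf Kg$ acts asymptotically as $\mathsf C\mathsf m$, where
$$\mathsf C=\begin{pmatrix}t\mu_1^2&\mu_1\\ \mu_1&0\end{pmatrix},\qquad \mathsf m=\operatorname{diag}(m_1,m_2),\qquad m_\alpha=\psi_\alpha g_\alpha .$$
The linear part of $\tilde k$ therefore has coefficient matrix $(I+\mathsf{Cm})^{-1}\mathsf C=P$. The linear part of $b$ is $\langle\beta,\cdot\rangle$ times $(t\mu_1,1)^\top$, which is the first column of $\mathsf C/\mu_1$. The nonlinear parts are unchanged in the limit. This proves (6).

Since $\mathsf{Cm}P=\mathsf C-P$, equation (2) tends to
$$\psi_\alpha/m_\alpha=t\mu_*^2\mathbf 1_{\alpha=1}-z+P_{\alpha\alpha}-\mu_*^2m_{3-\alpha},$$
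which is (5). Vitali's theorem extends $m_\alpha=\lim\psi_\alpha\mathbb Eg_E$ to the upper half-plane. It does not vanish there, because $1/g_E=O(1)$.

**Step 2: restoring the mean of the activation.** Let $E$ be nearly full, and let $\mathbb 1$ be the matrix whose two columns indicate the types. Put
$$\mathsf J=\frac1{\mu_{0,d}\sqrt d}\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad \Omega=\frac{\mathbb 1^\top G^c_E\mathbb 1}d,\quad \mathsf q=\frac{\mathbb 1^\top G^c_E\mathbf b}d,\quad \Xi=(\mathsf J+\Omega)^{-1}.$$
Then $H=H^c+\mathbb 1\mathsf J^{-1}\mathbb 1^\top/d$. Let $r^c_E[F]$ be the centered cavity residual with $b$ replaced by $F$, and let $\rho_\alpha=r_E^c[\mathbf 1_{\text{type }\alpha}]$. Woodbury's identity gives
$$\begin{aligned}s_E(u,v)&=s_E^c(u,v)+d^{-1/2}\rho(u)^\top\Xi\rho(v),&\qquad r_E&=r_E^c[b]-\rho^\top\Xi\mathsf q,\\ 1/g_E&=1/g_E^c+d^{-1}\rho^\top\Xi\rho,&\qquad \mathbb 1^\top G_E\mathbb 1/d&=\mathsf J-\mathsf J\Xi\mathsf J .\end{aligned} \tag{14}$$

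For real $v$, Cauchy–Schwarz gives
$$v^\top(\operatorname{Im}G^c)v=\zeta|G^cv|^2\ge\zeta|v|^4/|(H^c-\bar z)v|^2 .$$
By (A1), $\|H^c\mathbb 1\|=O(\sqrt d)$. Hence $\|\Xi\|\le\|(\operatorname{Im}\Omega)^{-1}\|=O(1)$. The entries of $\Omega$ and $\mathsf q$ are polarizations of $Q^c/\sqrt d$, so their variances are at most $C/d$. In particular, $\Xi$ is within $o(1)$ of a deterministic matrix.

For large $\zeta$, use (9), Lemma 6 and $\Pi\mathsf K=0$. They give $\Omega=\mathsf m+o(1)$ and $\mathsf q_\alpha=m_\alpha\mathbb E_\alpha b+o(1)$. Consequently,
$$g_E=g_E^c+O(d^{-1}),\qquad s_E=s_E^c+O(d^{-1/2}),\qquad r_E=r_E^c[b-\Pi b]+o(1). \tag{15}$$
Step 4 of Section A.2 extends the last estimate to all $z$.

The bounds of Lemma 5 on $g_E$, $s_E$ and $r_E$ thus hold for $H(t)$, so Step 1 of Section A.2 applies to it. By (15), its Hoeffding components satisfy (11) and (12) with the centered quantities. The conclusions of Theorem 2 therefore hold for $H(t)$, with the limits (6). Rotation invariance gives $L^{(1)}=0$.

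**Step 3: differentiating.** The functions $k,h,b$ are affine in $t$, and $\partial_tG=-G\operatorname{diag}(U_c,0)G$ with $\|U_c\|=O(1)$. The proof of Lemma 5 and (14) then show that all $t$-derivatives of $g_E$, $1/g_E$, $s_E$ and $r_E$ are $O(1)$. By (7),
$$\Delta_iQ=d^{-1/2}\Delta_i(g_Er_E^2),\qquad \Delta_{\{i,j\}}L=\Delta_{\{i,j\}}\log\big(1-g_E(u_i)g_E(u_j)s_E(u_i,u_j)^2/d\big).$$
The reciprocal of the argument of the logarithm is $(\mathsf S^{-1})_{ii}/g_E(u_i)=O(1)$. So (10) bounds all $t$-derivatives of $L^\circ$ and $Q^\circ$ in $L^2$. The first derivatives are then uniform $L^2$ limits of difference quotients. They belong to the asymptotically Gaussian family, and their limiting covariances are the derivatives of $C_L$ and $C_Q$.

**Step 4: identifying the statistics.** At $t=0$ and $z=i\omega$, the resolvent is
$$G=\begin{pmatrix}i\omega\hat\Sigma&\hat\Sigma Z^\top\\ Z\hat\Sigma&i\omega M\end{pmatrix}.$$
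We have $U=U_c+\mu_{0,d}^2\mathbf 1\mathbf 1^\top$. Differentiating, and using the last identity in (14), gives
$$i\omega d\,(V-1)=\partial_tL-\Xi_{22},\qquad R=\operatorname{Var}f(x)-\frac{\partial_tQ}{\sqrt d}+\iota^2,\qquad S^2=\frac{\omega\sqrt d}{in}\,QV,$$
where $\iota=\mathbb E_x(f-\hat f)$. Since $\Xi$ concentrates, the first identity proves the limit law of $V$.

For a fresh pair, $r_E(x,y)=y-\hat f(x)$. So $\iota=\int r_E\,d\nu_2$. By (8) and the operator bound on $s_E$, deleting a point changes $\iota$ by $O(1/d)$. Hence $\operatorname{Var}\iota\le C/d$. Also $\mathbb E\iota\to0$, by (15), Lemma 6 and continuation in $z$. Therefore $\sqrt d(\iota^2-\mathbb E\iota^2)\to0$ in $L^1$.

Next, $V=(i/\omega)\int g_E^{-1}d\nu_2$. So $\mathbb EV\to i\psi_2/(\omega m_2)$, while $\operatorname{Var}V\le C/d^2$. Up to errors vanishing in $L^1$,
$$\sqrt d\,(R-\mathbb ER,\ S^2-\mathbb ES^2)=(-\partial_tQ^\circ,\ Q^\circ/m_2).$$
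This proves the joint limit law.

**Step 5: positivity.** Given the inputs and weights, the responses are independent. Consider a real quadratic polynomial in $\mathbf y$ with quadratic part $\mathbf y^\top A\mathbf y$. Its first Hoeffding level and the Gaussian component in (1) bound its conditional variance below by
$$2(1-\eta)\tau^4\sum_iA_{ii}^2\ge2(1-\eta)\tau^4(\operatorname{tr}A)^2/n .$$
For $Q/i$, we have $\operatorname{tr}A/\sqrt d=\omega\operatorname{tr}M/d\to|m_2|>0$.

For $-\partial_tQ$, we have $\operatorname{tr}A/\sqrt d=\operatorname{tr}(U_cZ^\top Z\hat\Sigma^2)/d$. The Gegenbauer expansion writes $U_c$ as the sum of a Gram matrix, $(\mu_*^2+o(1))I$, and a matrix whose expected squared Frobenius norm is at most $CN^2/B_2\le C$. The normalized trace is thus asymptotically at least $\mu_*^2\operatorname{tr}(Z^\top Z\hat\Sigma^2)/d$. This has a positive limit: the functions $-\psi_\alpha/z$ do not solve (5), so the limiting spectrum is not concentrated at zero.

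For $V$, keep only the Hoeffding components indexed by two weights. By (11) and continuation, they contribute $|\partial_t(m_1P_{11})^2|^2/(\psi_1\omega)^2$ to the limiting variance. Here $m_1P_{11}=-\mu_1^2\chi/(1-\mu_1^2\chi)$. At $(0,i\omega)$ we have $\chi<0$, because $m_1,m_2\in i(0,\infty)$. It therefore suffices to show that $\partial_t\chi\ne0$.

Suppose $\partial_t\chi=0$. The first equation of (5) reads $\psi_1=-zm_1-\chi\Upsilon$, so $\partial_tm_1=0$. The second then gives $\partial_tm_2=0$. But this makes $\partial_t\chi=-m_1\ne0$, a contradiction. ∎

### A.5 Proof of Theorem 4

It suffices to treat an arbitrary sequence of laws in the class, along a subsequence as in Section 4. Work with $H(0)$. For a sample index $i$, let $r_i(z)=r_E(u_i)$, where $E$ contains all other points. At $z=i\omega$, this is the leave-one-out residual.

By (8) and the operator bound on $s_E$,
$$\mathcal R-\mathbb E_ir_i^2=-2d^{-1/2}g_E(u_i)\,r_i\int s_E(u_i,u)r_E(u)\,\nu_2(du)+O(d^{-1})=O(d^{-1}).$$
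So $\sqrt n(\widehat{\mathcal R}-\mathcal R)=J+o(1)$, where $J=n^{-1/2}\sum_i\Delta_i(r_i^2)$.

**Step 1: Gaussianity.** We have $J_I=n^{-1/2}\sum_i(r_i^2)_I$, summed over the sample indices in $I$. Now let $E$ be the complement of $I$. Block elimination gives
$$r_i=r_E(u_i)-\mathsf S_{i,I-i}\,(\mathsf S_{I-i,I-i})^{-1}\,(r_E(u_j))_{j\in I-i}.$$
As in Section A.2, this expands into walks starting at $i$, with a factor $d^{-1/2}$ for each step. So $r_i^2$ expands into pairs of walks. A pair that covers $I$ has at least $|I|-1$ steps. Equality holds exactly when the two walks join into a path through all of $I$.

It follows that $\Delta_{I-i}r_i^2=O(d^{-(|I|-1)/2})$. Cauchy–Schwarz and (10), applied to the points other than $i$ with $m\le2$, give
$$\sum_I|I|\,\|J_I\|_2^2\le\frac1n\sum_i\sum_I|I|^2\,\|(r_i^2)_I\|_2^2\le C .$$
For large $\zeta$, (15) and Lemmas 6–8 identify each fixed level of $J$ with a sum of the path monomials in (12), with bounded coefficients. Steps 3 and 4 of Section A.2 show that $J(i\omega)$ is asymptotically Gaussian.

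**Step 2: the variance.** Let $1,2$ be sample indices. The operators $\Delta_i$ are commuting orthogonal projections, so
$$\mathbb EJ^2=\mathbb E(\Delta_1r_1^2)^2+(n-1)\,\mathbb E\big[\Delta_{\{1,2\}}r_1^2\cdot\Delta_{\{1,2\}}r_2^2\big].$$
Let $E$ omit these two points, and put $X=r_E(u_1)s_E(u_1,u_2)r_E(u_2)$. By (8),
$$r_1^2=r_E(u_1)^2-2d^{-1/2}g_E(u_2)X+O(d^{-1}).$$
Averaging $g_E(u_2)X$ over either point gives $o(1)$, by the operator bound. The same statements hold with the two indices exchanged. Therefore
$$\mathbb EJ^2=\mathbb E(\Delta_1r_1^2)^2+4\psi_2\,\mathbb E\big[g_E(u_1)g_E(u_2)X^2\big]+o(1). \tag{16}$$
Inverting the $2\times2$ Schur complement gives
$$\frac{M_{12}^2}{M_{11}M_{22}}=\frac{g_E(u_1)g_E(u_2)s_E(u_1,u_2)^2}{d}. \tag{17}$$
So the second term of (16) is nonnegative. The first is at least $2(1-\eta)\tau^4$, by (1).

**Step 3: consistency of $\hat v$.** Consider the empirical averages of $r_i^2$, of $r_i^4$, and of $d\,M_{ij}^2r_i^2r_j^2/(M_{ii}M_{jj})$ over $i\ne j$. All summands are $O(1)$.

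Take two summands with disjoint indices, and remove their at most four points from the environment. By (8) and (15), this costs $o(1)$, as does passing to centered cavity variables. Lemma 6 replaces $g_E$ by a deterministic function. The two summands then involve disjoint sets of edges and independent fresh points. By Lemma 7, their covariance tends to zero. So each of the three averages concentrates at its mean.

The same argument gives $\mathbb E(\mathbb E_1r_1^2)^2=(\mathbb Er_1^2)^2+o(1)$. The first term of $\hat v$ is thus consistent for the first term of (16). By (17), the second term of $\hat v$ is consistent for the second. Hence $\hat v-\mathbb EJ^2\to0$ in probability. Since $\mathbb EJ^2$ is bounded away from zero, Slutsky's lemma completes the proof. ∎
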